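# Gauss schemes of order up to 11/2 for parabolic optimal control problems with pointwise control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pointwise bounds make an optimal control nonsmooth in time, and the known error estimates for time stepping schemes stop at order two or almost three. We consider distributed control of the heat equation in $d\le3$ dimensions with homogeneous Dirichlet and initial data, constant bounds $u_a<0<u_b$ and a smooth desired state. We use the $s$-stage Gauss scheme, for which discretization and optimization commute and which is a Crank-Nicolson scheme for $s=1$. The bounds are imposed at the stages only. Our results need a nondegeneracy assumption, which we verify for an open and dense set of desired states.

On meshes graded at the two ends of the time interval, the control and the adjoint state converge in $L^2$ with order $\min\{s+1,\,2+d/2\}$, up to a logarithm if $s=d=2$. If the mesh is also graded at the finitely many times at which the boundary of the active set is singular, the order is $\min\{s+1,\,11/2\}$. One preliminary solve locates these times accurately enough. If the bounds are attained, then for $s\ge4$ the exponent $2+d/2$ is sharp on the first class of meshes. Moreover, no piecewise polynomials of fixed degree, on any time meshes, then approximate the adjoint state with an order above $11/2$.

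## 1 Introduction

This paper determines how accurately a standard time stepping scheme can solve a parabolic optimal control problem whose control is constrained pointwise in space and time. The optimal control has a kink along a moving surface. The kink is present during whole intervals of time, so no time mesh can resolve it. We show that the order $11/2$ is nevertheless attained.

The problem is

$$
\begin{gathered}
\min\ \int_0^T \frac12\|y-y_d\|^2+\frac\nu2\|u\|^2\,dt,\\
y_t+Ay=u,\qquad y(0)=0,\qquad u_a\le u(x,t)\le u_b .
\end{gathered}\tag{1}
$$

Here $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded Lipschitz domain, $Q=\Omega\times(0,T)$, $\|\cdot\|$ is the norm of $H=L^2(\Omega)$, and $A=-\Delta$ with homogeneous Dirichlet conditions. Throughout, $\nu>0$, $y_d\in C^\infty(\overline Q)$, and $u_a<0<u_b$ are constants. With the projection $P$ of $\mathbb R$ onto $[u_a,u_b]$, the solution is characterized by

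$$
y_t+Ay=u,\quad y(0)=0,\qquad -p_t+Ap=y_d-y,\quad p(T)=0,\qquad u=P(p/\nu).\tag{2}
$$

From now on $y,p,u$ denote this solution.

For ordinary differential equations, Hager [9] and Bonnans and Laurent-Varin [3] derived order conditions for Runge-Kutta schemes in optimal control. With control constraints, Dontchev, Hager and Veliov [5] proved second order. A kink inside a step of length $\tau$ causes a quadrature error of size $\tau^2$, so this is the natural limit for such schemes unless the mesh resolves the kinks.

For parabolic equations, Apel and Flaig [1] constructed Crank-Nicolson schemes for which discretization and optimization commute. They proved second order convergence for smooth solutions without constraints and studied meshes defined by a generating function. They left the order under control constraints open, and they did not pursue higher order schemes because of the regularity these require. Flaig [7] treated higher order schemes without constraints.

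With constraints, Rösch [17] obtained the order $3/2$ for piecewise linear controls, and Meidner and Vexler [13] analyzed discontinuous Galerkin schemes for distributed control. Second order was proved by Meidner and Vexler [14] and by von Daniels, Hinze and Vierling [4], and almost third order by Springer and Vexler [18]. In the last three papers the control consists of finitely many functions of time. We know of no published estimate beyond order three for problem (1).

Our contribution consists of the following results for the $s$-stage Gauss scheme with $N$ steps. They hold under Assumption 3.1, which is generic by Theorem 3.2.

1. On meshes graded only at $t=0$ and $t=T$, the error in the control and the adjoint state is $O(N^{-\min\{s+1,\,2+d/2\}})$, with an additional logarithm if $s=d=2$ (Corollary 5.1). The second order barrier of ordinary differential equations is formally the case $d=0$.
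2. With additional grading at finitely many critical times, the error is $O(N^{-\min\{s+1,\,11/2\}})$. These times need not be known in advance (Corollary 5.1 and Theorem 5.2).
3. If the bounds are attained, both exponents are sharp in the sense of Theorems 6.1 and 6.2. The barrier $11/2$ concerns the adjoint state.

The two exponents have a simple explanation. As long as the kink moves with finite speed, a time derivative of $u$ costs only one space derivative, and not the two of parabolic scaling. A kink has $3/2$ derivatives in the $L^2$ Besov scale, and the map from $u$ to $p$ gains four space derivatives. This gives $3/2+4=11/2$. The speed becomes infinite when the active set changes its topology. The effect is a perturbation of height $\tau$ on a set of diameter $\sqrt\tau$ during one step, which gives $\tau^{2+d/2}$.

Several tools come from earlier work. The Galerkin form of the scheme goes back to Aziz and Monk [2], the postprocessing to Meyer and Rösch [15] and to [14], and the monotonicity argument to variational discretization [10]. We use the partial hodograph transform of Kinderlehrer and Nirenberg [11]. That integration across a kink smooths the dependence on the remaining variables is known in quasi-Monte Carlo quadrature [8].

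Section 2 introduces the scheme and Section 3 studies the active set. The error estimate is proved in Section 4, suitable meshes are constructed in Section 5, and Section 6 contains the lower bounds.

We write $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for the scalar product and the norm of $L^2(Q)$. Constants hidden in $\lesssim$ and $\simeq$ may depend on the data, on $s$, and on the parameters $\gamma$ and $C_0$ below, but not otherwise on the mesh.

## 2 Time discretization

### 2.1 Crank-Nicolson and Gauss schemes

Let $0=t_0<\dots<t_N=T$ with $N\ge2$, and let $I_n=[t_{n-1},t_n]$ have length $\tau_n$. Let $c_1<\dots<c_s$ and $b_i>0$ be the Gauss nodes and weights on $(0,1)$, and put $t_{ni}=t_{n-1}+c_i\tau_n$.

We denote by $\mathcal Y_s$ the continuous $H$-valued piecewise polynomials of degree at most $s$, and by $\mathcal P_{s-1}$ the discontinuous ones of degree at most $s-1$. Let $\Pi$ be the $L^2(Q)$ projection onto $\mathcal P_{s-1}$, and let $\mathcal I$ be the interpolation into $\mathcal P_{s-1}$ at the points $t_{ni}$. The Legendre polynomial of degree $s$ vanishes at the Gauss nodes. Hence $\mathcal I=\Pi$ on piecewise polynomials of degree $s$. Moreover,

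$$
(\mathcal Iv,\mathcal Iw)_Q=\sum_{n,i}\tau_nb_i\,\big(v(t_{ni}),w(t_{ni})\big).\tag{3}
$$

The discrete problem for $y_\tau\in\mathcal Y_s$ and $u_\tau\in\mathcal P_{s-1}$ is

$$
\left.\begin{gathered}
\min\ \tfrac12\|\mathcal I(y_\tau-y_d)\|_Q^2+\tfrac\nu2\|u_\tau\|_Q^2,\\
y_\tau'+A\Pi y_\tau=u_\tau,\qquad y_\tau(0)=0,\qquad u_a\le u_\tau(t_{ni})\le u_b .
\end{gathered}\right\}\tag{G}
$$

The state equation is Gauss collocation. For $s=1$ this is the scheme (CN2) of [1], with bounds added and with $y_d$ evaluated at the midpoints.

### 2.2 Stability and optimality conditions

For $f\in\mathcal P_{s-1}$ let $S_\tau f=\Pi v$, where $v\in\mathcal Y_s$ solves $v'+A\Pi v=f$, $v(0)=0$. Define $S_\tau^*f$ in the same way from $-v'+A\Pi v=f$, $v(T)=0$.

**Lemma 2.1.** *On every mesh, $S_\tau$ and $S_\tau^*$ are well defined, commute with functions of $A$, and are adjoint to each other. Both satisfy*

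$$
\|AS_\tau f\|_Q\le\|f\|_Q,\qquad \|A^{1/2}S_\tau f\|_Q\lesssim\|f\|_{L^1(0,T;H)}.\tag{4}
$$

*Proof.* It suffices to consider finite sums of eigenfunctions of $A$. Testing with $\Pi v$ gives

$$
\tfrac12\|v(t_n)\|^2+\int_0^{t_n}\|A^{1/2}\Pi v\|^2dt=\int_0^{t_n}(f,\Pi v)\,dt .
$$

This implies uniqueness, and thus existence. Testing with $A\Pi v$ gives the first estimate.

Put $B^2=\max_n\|v(t_n)\|^2+\|A^{1/2}\Pi v\|_Q^2$, so that $B^2\lesssim\|f\|_{L^1(H)}\|\Pi v\|_{L^\infty(H)}$. On $I_n$ split $v$ into the parts with eigenvalues above and below $1/\tau_n$. For the first part an inverse estimate gives
$$\|\Pi v\|_{L^\infty(I_n;H)}\lesssim\tau_n^{-1/2}\|\Pi v\|_{L^2(I_n;H)}\le B.$$
For the second part, integration of the equation gives
$$\|v(t)\|\le\|v(t_{n-1})\|+\|f\|_{L^1(H)}+\tau_n^{1/2}\|A\Pi v\|_{L^2(I_n;H)}\le 2B+\|f\|_{L^1(H)}.$$
Hence $B^2\lesssim\|f\|_{L^1(H)}(B+\|f\|_{L^1(H)})$, which proves the second estimate.

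Adjointness follows from $(v',\Pi w)_Q=-(\Pi v,w')_Q$ for $v,w\in\mathcal Y_s$ with $v(0)=w(T)=0$. □

By Lemma 2.1 and (3), the unique solution of (G) is characterized by

$$
p_\tau=S_\tau^*(\mathcal Iy_d-S_\tau u_\tau),\qquad u_\tau(t_{ni})=P\big(p_\tau(t_{ni})/\nu\big).\tag{OC G}
$$

This is Gauss collocation applied to (2), so discretization and optimization commute.

To obtain values between the stages, let $\hat p|_{I_n}$ be the polynomial of degree $s$ that agrees with $p_\tau$ at the $s$ nodes of $I_n$ and at the nearest node of $I_{n+1}$ (of $I_{N-1}$ if $n=N$). Then $\Pi\hat p=p_\tau$. We put $\hat u=P(\hat p/\nu)$ and measure the error by

$$
\mathcal E=\|u_\tau-\mathcal Iu\|_Q+\|p_\tau-\mathcal Ip\|_Q+\|\hat u-u\|_Q+\|\hat p-p\|_Q .
$$

## 3 The active set

### 3.1 Critical times

For $z=(x,t)$ let $|z|_*=(|x|^2+|t|)^{1/2}$. We fix $\alpha=1/2$ and write $\mathcal C^{k+\alpha}$ for the parabolic Hölder spaces. Thus $v\in\mathcal C^{2+\alpha}$ means that $v,\nabla v,\nabla^2v,v_t$ are $\alpha$-Hölder continuous with respect to $|\cdot|_*$. We use two classical interior estimates, forward and backward in time [12, Chapters IV and VII].

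- A solution of the heat equation that lies in $L^m$, together with its right hand side, is locally bounded in $W^{2,1}_m$ for $1<m<\infty$. If $m>d+2$, this controls Hölder norms of the solution and of its spatial gradient.
- A bounded classical solution of a uniformly parabolic equation with coefficients and right hand side in $\mathcal C^{k+\alpha}$ is locally bounded in $\mathcal C^{k+2+\alpha}$ (Schauder estimate).

The functions $u$ and $y$ are bounded. Extending them by zero to $t<0$ and continuing $p$ backward, we obtain

$$
p\in\mathcal C^{2+\alpha}_{\rm loc}(\Omega\times[0,T)),\qquad y\in\mathcal C^{2+\alpha}_{\rm loc}(Q),\qquad p\in\mathcal C^{4+\alpha}_{\rm loc}(Q).\tag{5}
$$

The comparison principle gives $|p|\lesssim\min\{T-t,\ A^{-1}1\}$, and the function $A^{-1}1$ vanishes continuously on $\partial\Omega$. Therefore the active set $\{p\notin(\nu u_a,\nu u_b)\}$ and the set

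$$
\Gamma=\{p=\nu u_a\}\cup\{p=\nu u_b\}
$$

are compact subsets of $\Omega\times[0,T)$. All these bounds are locally uniform in $y_d\in C^\infty(\overline Q)$.

We call a point of $\Gamma$ *critical* if $\nabla p=0$ there, where $\nabla$ is the spatial gradient.

**Assumption 3.1.** At every critical point, $t>0$, $p_t\ne0$ and $\det\nabla^2p\neq0$.

Let $z_c$ be a critical point and $B=\nabla^2p(z_c)$. The function $|p_t(z_c)t+\frac12x\cdot Bx|+|z|_*|Bx|$ is parabolically homogeneous of degree two and positive for $z\ne0$. Taylor expansion therefore gives

$$
|p(z)-p(z_c)|+|z-z_c|_*\,|\nabla p(z)|\simeq|z-z_c|_*^2\qquad\text{near }z_c.\tag{6}
$$

So there are finitely many critical points. Their time coordinates form the set $\Sigma\subset(0,T)$ of *critical times*.

Critical points cannot be assumed away. If $\Gamma\ne\emptyset$, then a point of $\Gamma$ with the largest time coordinate is a spatial extremum of $p$, and hence critical.

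**Theorem 3.2.** *Assumption 3.1 holds for an open and dense set of $y_d\in C^\infty(\overline Q)$.*

*Proof.* We use the inequality

$$
(Pa-Pb)^2\le(a-b)(Pa-Pb),\qquad a,b\in\mathbb R.\tag{7}
$$

Let $S$ be the solution operator of the state equation, so that $p=S^*y_d-S^*Su$. For two desired states, (7) gives

$$
\nu\|u^1-u^2\|_Q\le\|S^*(y_d^1-y_d^2)\|_Q.\tag{8}
$$

*Openness.* By (8), (5) and the Arzelà-Ascoli theorem, $p,\nabla p,\nabla^2p,p_t$ depend continuously on $y_d$, uniformly on compact subsets of $\Omega\times[0,T)$. The assumption says that
$$\operatorname{dist}(p,\{\nu u_a,\nu u_b\})+|\nabla p|+|t\,p_t\det\nabla^2p|$$
has no zero. On each compact set this is an open condition, and $\Gamma$ stays in a fixed compact set $K$ under small changes of $y_d$.

*Density.* For $\varphi\in C_c^\infty(\Omega\times[0,T))$ let $p^\varphi,u^\varphi$ belong to the desired state $y_d-\varphi_t-\Delta\varphi$. Then $p^\varphi=\varphi+e^\varphi$ with $e^\varphi=S^*(y_d-Su^\varphi)$. The operator $S$ maps $L^2(Q)$ into $L^\infty(0,T;H^1_0(\Omega))\subset L^6(Q)$, and $6>d+2$. By (8) and the interior estimate,

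$$
|e^{\varphi_1}-e^{\varphi_2}|+|\nabla(e^{\varphi_1}-e^{\varphi_2})|\le C\|\varphi_1-\varphi_2\|_Q
$$

on a neighbourhood of $K$, with $C$ independent of $y_d$.

Fix $z_0=(x_0,t_0)\in K$. Let $0\le\chi\le1$ be a cutoff function that equals one on a neighbourhood $U$ of $z_0$ in $\Omega\times[0,T)$. For $\vartheta=(\vartheta_0,\vartheta')\in\mathbb R^{1+d}$ put $\varphi=\chi\,(\vartheta_0+\vartheta'\cdot(x-x_0))$ and

$$
F(z,\vartheta)=\big(p^\varphi(z)-\nu u_b,\ \nabla p^\varphi(z)\big),\qquad z\in U.
$$

If the support of $\chi$ is small enough, independently of $y_d$, then $\vartheta\mapsto F(z,\vartheta)-\vartheta$ has Lipschitz constant at most $1/2$. Hence $F(z,\cdot)$ has exactly one zero $\Theta(z)$, and

$$
|\vartheta-\Theta(z)|\le2|F(z,\vartheta)|.
$$

Together with (5), this inequality shows that $\Theta$ is locally Lipschitz continuous on $U\cap\{t>0\}$ and on $U\cap\{t=0\}$.

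By Rademacher's theorem and the area formula [6, Chapter 3], almost every $\vartheta$ is attained only at points $z$ with $t>0$ at which $\Theta$ has an invertible derivative. Near such a point $|F(z',\vartheta)|\gtrsim|z'-z|$. So the Jacobian determinant of $F(\cdot,\vartheta)$ at $z$, which is $\pm p^\varphi_t\det\nabla^2p^\varphi$, is nonzero. The same argument applies to $u_a$.

Thus arbitrarily small smooth perturbations enforce the assumption on $U$. Cover $K$ by finitely many compact subsets of such neighbourhoods and perturb successively, using openness. □

### 3.2 Regularity in time

The next lemma converts time derivatives of the kink into space derivatives. We write $C_R=B_R\times(-R^2,R^2)$ and $w_+=\max\{w,0\}$.

**Lemma 3.3.** *Let $f$ be smooth, let $0\le\lambda\le M$, and let $w,v\in\mathcal C^{2+\alpha}_{\rm loc}(C_1)$ satisfy*

$$
-w_t-\Delta w=v,\qquad v_t-\Delta v=f-\lambda\min\{w,0\},
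$$
$$
|w|+|v|\le M,\qquad |w|+|\nabla w|\ge 1/M .
$$

*Let $\chi\in C_c^\infty(C_{1/2})$ and $j\ge0$. Then there are continuous functions $v_\beta$, supported in $C_{1/2}$ and with $|v_\beta|\le C$, such that*

$$
\frac{d^j}{dt^j}\int\chi w_+\varphi\,dx=\sum_{|\beta|\le j}\int v_\beta\,\partial_x^\beta\varphi\,dx\qquad\text{for all smooth }\varphi=\varphi(x).
$$

*For every $t$ and $0<\varepsilon\le1$ there is a splitting $v_\beta(\cdot,t)=v^0+v^1$ with $v^1\in C_c^\infty(B_1)$ and*

$$
\|v^0\|_{L^2}\le C\varepsilon^{3/2},\qquad\|\Delta v^1\|_{L^2}\le C\varepsilon^{-1/2}.\tag{9}
$$

*The constant depends only on $j$, $M$ and bounds for finitely many derivatives of $f$ and $\chi$.*

*Proof.* The interior estimates successively bound $v$ in $\mathcal C^\alpha$, $w$ in $\mathcal C^{2+\alpha}$ and $v$ in $\mathcal C^{2+\alpha}$, on cylinders containing $C_{3/4}$. By a partition of unity we may assume that $\chi$ is supported well inside a cylinder, of a size depending on $M$, on which one of two alternatives holds. Either $w$ has no zero, or, after a rotation, $\partial_{x_d}w\ge c>0$.

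In the first case the system is linear with constant coefficients. All derivatives of $w$ are then bounded, and the claim holds with the single term $\partial_t^j(\chi w_+)$ for $\beta=0$.

In the second case we use $\eta=w(x,t)$ as a coordinate instead of $x_d$. Write $x_d=\psi(x',\eta,t)$ and $V(x',\eta,t)=v(x,t)$. Both functions are bounded in $\mathcal C^{2+\alpha}$, and $\psi_\eta\simeq1$.

In the new coordinates $\partial_t$ becomes $\partial_t+w_t\partial_\eta$, and $\Delta$ becomes $a(\nabla\psi):\nabla^2+(\Delta w)\partial_\eta$. Here $\nabla$ refers to $(x',\eta)$, and $a$ is a smooth, uniformly positive definite matrix function. We apply $-\partial_t-\Delta$ to the function $x_d$ and $\partial_t-\Delta$ to $v$. With $w_t=-\psi_t/\psi_\eta$ and $\Delta w=-w_t-v$ this gives

$$
-\psi_t-a(\nabla\psi):\nabla^2\psi+V\psi_\eta=0,\tag{10}
$$
$$
V_t-a(\nabla\psi):\nabla^2V+(V-2\psi_t/\psi_\eta)V_\eta=f(x',\psi,t)-\lambda\min\{\eta,0\}.\tag{11}
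$$

The only nonsmooth term is now independent of $t$.

We claim that all $\partial_t^m\psi$ and $\partial_t^mV$ are locally bounded in $\mathcal C^{2+\alpha}$. Suppose this holds up to order $m$. Differentiate (10) $m$ times in $t$ and apply a difference quotient $D$ in $t$. The bounded function $D\partial_t^m\psi$ then solves a linear backward parabolic equation. Its coefficients and right hand side are built from $\nabla\partial_t^i\psi$ and $\nabla^2\partial_t^i\psi$ with $i\le m$, from $\partial_t^iV$ with $i\le m+1$, and from translates and averages in $t$. They are therefore bounded in $\mathcal C^\alpha$, uniformly in the increment. The Schauder estimate bounds $\partial_t^{m+1}\psi$ in $\mathcal C^{2+\alpha}$.

Now treat (11) in the same way. The term $\min\{\eta,0\}$ drops out. The equation for $D\partial_t^mV$ involves $\partial_t^i(V,\nabla V,\nabla^2V)$ with $i\le m$ and $\partial_t^i(\psi,\nabla\psi,\psi_t)$ with $i\le m+1$. All of these are now bounded in $\mathcal C^\alpha$. The Schauder estimate bounds $\partial_t^{m+1}V$, and the claim follows.

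We can therefore differentiate

$$
\int\chi w_+\varphi\,dx=\int\eta_+\,\chi(x',\psi,t)\,\psi_\eta\,\varphi(x',\psi)\,dx'\,d\eta
$$

$j$ times in $t$. Each differentiation puts at most one derivative on $\varphi$. After transforming back we obtain the stated formula with $v_\beta=c_\beta w_+$, where $c_\beta(\cdot,t)$ is bounded in $C^{1,1/2}$ and supported in $\operatorname{supp}\chi(\cdot,t)$.

Since $\partial_{x_d}w\ge c$, the set on which $w(x+h,t)$ and $w(x,t)$ have different signs has measure $O(|h|)$. Hence $\|\nabla v_\beta(\cdot+h,t)-\nabla v_\beta(\cdot,t)\|_{L^2}\le C|h|^{1/2}$. Now (9) holds if $v^1$ is the convolution of $v_\beta(\cdot,t)$ with an even mollifier of radius $\varepsilon/4$. □

We apply this lemma to the nonlinear part of the control,

$$
g=u-p/\nu ,
$$

which is supported in the active set. Let $\lambda_1$ be the first eigenvalue of $A$. The variable $\mu$ runs through the values $2^k\sqrt{\lambda_1}$, $k\ge0$, and $\pi_\mu$ is the spectral projection of $A$ for $[\mu^2,4\mu^2)$.

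**Lemma 3.4.** *Under Assumption 3.1, a partition of unity splits $g$, for $t>0$, into pieces $G$ with compact support in $Q$. Each piece has a centre $\sigma\in\{0\}\cup\Sigma$ and a scale $\rho\in(0,T]$, and each dyadic range of scales contains a bounded number of pieces. A piece vanishes for $|t-\sigma|\ge\rho$ and satisfies*

$$
\|\partial_t^j\pi_\mu G(t)\|\lesssim\rho^{\kappa-1-j}\,\mu^{d/2}\,(1+\sqrt\rho\,\mu)^{\,j-(3+d)/2},\qquad0\le j\le s+1,\tag{12}
$$

*where $\kappa=1$ if $\sigma=0$ and $\kappa=2+d/2$ if $\sigma\in\Sigma$. In the latter case also $|G|\lesssim\rho$.*

*Proof.* Let $\rho=4^{-k}\rho_0$, $k\ge0$, with $\rho_0$ small. We divide the active set into three kinds of parts:

- its intersections with the layers $\rho/8\le t\le\rho/2$, with centre $\sigma=0$;
- its intersections with the annuli $\rho/8\le|z-z_c|_*^2\le\rho/2$ around the critical points, with the critical time as centre;
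- a remainder, to which we assign $\sigma=0$ and $\rho=T$.

Cover each part by cylinders $z_0+C_{r/2}$ with $z_0$ in that part and $r=c\sqrt\rho\le1$, where $c$ is small. A layer needs $O(r^{-d})$ cylinders, and the other parts need $O(1)$. Take a subordinate Whitney partition of unity with scale invariant derivative bounds. Each $G$ is the sum of the contributions of one part.

Consider one cylinder $z_0+C_r$. The function $p$ has constant sign on it, say positive; the other case is symmetric. For a height $\omega\ge r^2$ put

$$
w(x,t)=\frac{(p-\nu u_b)(x_0+rx,\,t_0+r^2t)}{\omega},\qquad v(x,t)=\frac{r^2\,(y_d-y)(x_0+rx,\,t_0+r^2t)}{\omega}.
$$

Then $g$ corresponds to $-\omega w_+/\nu$. The pair $(w,v)$ solves the system of Lemma 3.3 with $\lambda=r^4/\nu$, where $f$ is the rescaled function $r^4\omega^{-1}(\partial_ty_d-\Delta y_d-u_b)$. Both $v$ and the derivatives of $f$ are uniformly bounded.

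In an annulus we take $\omega=r^2$, and (6) gives $|w|\lesssim1\lesssim|w|+|\nabla w|$. In the other parts we take $\omega=r+|p(z_0)-\nu u_b|$. The same inequalities hold there, because $|p-\nu u_b|+|\nabla p|\gtrsim1$ and $p$ varies by $O(r)$ on the cylinder. So Lemma 3.3 applies with uniform constants.

Let $\varphi=\pi_\mu\varphi$ with $\|\varphi\|=1$. On compact subsets of $\Omega$, interior elliptic regularity and interpolation give $\|\partial^\beta\varphi\|_{L^2}\lesssim\mu^{|\beta|}$ and $\|\partial^\beta\varphi\|_{L^\infty}\lesssim\mu^{|\beta|+d/2}$. Up to a constant factor, the cylinder contributes to $\frac{d^j}{dt^j}(G,\varphi)$ the amount

$$
\omega r^{d-2j}\sum_{|\beta|\le j}r^{|\beta|}\int v_\beta(x)\,(\partial^\beta\varphi)(x_0+rx)\,dx .
$$

If $r\mu\le1$, this is $O(\omega r^{d-2j}\mu^{d/2})$. If $r\mu>1$, we use (9) with $\varepsilon=(r\mu)^{-1}$. In the term with $v^1$ we write $\varphi=-\Delta A^{-1}\varphi$ and integrate by parts. The contribution is then bounded by

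$$
C\omega r^{d/2-2j}\big(\varepsilon^{3/2}(r\mu)^j+\varepsilon^{-1/2}(r\mu)^{j-2}\big)=2C\omega r^{d-2j}\mu^{d/2}(r\mu)^{j-(3+d)/2}.
$$

The sum of $\omega r^d$ over the cylinders of one part is $O(\rho^{\kappa-1})$. This proves (12). The last assertion follows from (6). □

## 4 Error analysis

For the rest of the paper we fix

$$
q=\min\{s+1,\ 11/2\},\qquad\gamma>q,\qquad\theta=1-1/\gamma .
$$

**Theorem 4.1.** *Suppose that*

- *Assumption 3.1 holds,*
- *$0<\tau\le1/2$ and $\tau^\gamma\le\delta\le1$,*
- *neighbouring step sizes differ at most by a factor $C_0$,*
- *with $\delta_0=\delta_T=\tau^\gamma$ and $\delta_\sigma=\delta$ for $\sigma\in\Sigma$, the mesh satisfies*

$$
\tau_n\le C_0\,\tau\,\big(\delta_\sigma+\operatorname{dist}(\sigma,I_n)\big)^\theta\qquad\text{for all }n\text{ and all }\sigma\in\{0,T\}\cup\Sigma .\tag{13}
$$

*Then the error of the scheme (G) satisfies*

$$
\mathcal E\lesssim\tau^q+\ell\,\tau_*^{\,2+d/2},\qquad\tau_*=\tau\delta^\theta,
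$$

*where $\ell=|\log\tau|$ if $s=d=2$ and $\ell=1$ otherwise.*

**Remark 4.2.** The number $\tau_*$ is the permitted step size at the critical times. For $\delta=1$ the mesh need not be adapted to the active set at all. No compatibility condition on $y_d$ is required, and the bounds may be active at $t=0$.

The proof rests on three lemmas. For an interval $J$ let $E(v,J)$ be the distance in $L^\infty(J;H)$ from $v$ to the polynomials of degree $s$. Let $J_n$ be the union of $I_n$ and its neighbours. Then (13) also holds for $J_n$ and its length, with another constant. We define the seminorms

$$
[v]=\Big(\sum_n\tau_nE(v,J_n)^2\Big)^{1/2},\qquad R(v)=\|A^{-1}S_\tau(\mathcal I-\Pi)v\|_Q .
$$

Since $\mathcal I-\Pi$ annihilates polynomials of degree $s$, Lemma 2.1 gives

$$
R(v)\lesssim\Big(\sum_n\tau_nE(A^{-2}v,I_n)^2\Big)^{1/2},\qquad R(v)\lesssim\sum_n\tau_nE(A^{-3/2}v,I_n).\tag{14}
$$

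The first lemma shows that the state and the control enter the error only through negative norms in space.

**Lemma 4.3.** $\ \mathcal E\lesssim[p]+[A^{-1}y]+R(g)+\tau^{s+1}$.

*Proof.* Let $v'+Av=f$ and $v(0)=0$ with $f\in C([0,T];H)$. Define $Wv\in\mathcal Y_s$ by $(Wv)'=\Pi v'$ and $Wv(0)=0$. Then $Wv(t_n)=v(t_n)$. Integration by parts shows that $W$ is bounded on $C(I_n;H)$, and $W$ reproduces polynomials of degree $s$. Thus $\|v-Wv\|_{L^\infty(I_n;H)}\lesssim E(v,I_n)$.

In each eigenspace of $A$ we have $(Wv)'+A\Pi Wv=\Pi f-A\Pi(v-Wv)$. Since $\Pi Wv=\mathcal IWv$, it follows that

$$
S_\tau\mathcal If-\mathcal Iv=S_\tau(\mathcal I-\Pi)f+AS_\tau\Pi(v-Wv)-\mathcal I(v-Wv).
$$

With (4) we conclude

$$
\|S_\tau\mathcal If-\mathcal Iv\|_Q\lesssim[A^{-1}f]+[v],\qquad\|A^{-1}(S_\tau\mathcal If-\mathcal Iv)\|_Q\lesssim R(f)+[A^{-1}v].\tag{15}
$$

The first estimate also holds for $S^*_\tau$ and the backward equation.

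Put $p^0=S_\tau^*(\mathcal Iy_d-S_\tau\mathcal Iu)$. Then

$$
p^0-\mathcal Ip=S^*_\tau(\mathcal Iy-S_\tau\mathcal Iu)+\big(S_\tau^*\mathcal I(y_d-y)-\mathcal Ip\big).
$$

By (4) and (15), the norm of this is bounded by a multiple of $R(u)+[A^{-1}y]+[A^{-1}y_d]+[p]$. Here $R(u)\lesssim R(g)+[p]$ and $[A^{-1}y_d]\lesssim\tau^{s+1}$.

For $e=u_\tau-\mathcal Iu$ we have $p_\tau=p^0-S_\tau^*S_\tau e$. So (7), (3) and (OC G) give

$$
\nu\|e\|_Q^2\le(p_\tau-\mathcal Ip,e)_Q=(p^0-\mathcal Ip,e)_Q-\|S_\tau e\|_Q^2 .
$$

This bounds $e$ and $p_\tau-\mathcal Ip$ by a multiple of $\|p^0-\mathcal Ip\|_Q$.

Finally, the reconstruction reproduces polynomials of degree $s$, and it is stable because the step size ratios are bounded. Hence $\nu\|\hat u-u\|_Q\le\|\hat p-p\|_Q\lesssim\|p_\tau-\mathcal Ip\|_Q+[p]$. □

Next we express $p$ and $y$ through $g$. Let $\Lambda=(A^2+\nu^{-1})^{1/2}$. For a function $f$, extended by zero outside $(0,T)$, put

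$$
f^\pm(t)=\int_0^\infty e^{-t'\Lambda}f(t\mp t')\,dt' .
$$

**Lemma 4.4.** $\ [p]+[A^{-1}y]\lesssim[\Lambda^{-1}g^+]+[\Lambda^{-1}g^-]+\tau^q$.

*Proof.* The operators $A\Lambda^{-1}$ and $\Lambda A^{-1}$ are bounded. So $p$ and $A^{-1}y$ are bounded linear combinations of $\zeta_\pm=\Lambda^{-1}(y+Ap)\mp p$. Inserting $u=p/\nu+g$ into (2) gives

$$
\zeta_\pm'\pm\Lambda\zeta_\pm=\Lambda^{-1}g-(A\Lambda^{-1}\mp1)y_d .
$$

The values $\zeta_+(0)=-\nu^{-1}\Lambda^{-1}(A+\Lambda)^{-1}p(0)$ and $\zeta_-(T)=\Lambda^{-1}y(T)$ belong to the domain of $\Lambda$.

Hence $\zeta=\zeta_+-\Lambda^{-1}g^+$ solves a forward equation with a right hand side that is smooth in time and an initial value in this domain. The smoothing property of $e^{-t\Lambda}$ gives $\|\partial_t^j\zeta(t)\|\lesssim t^{1-j}$ for $j\ge1$. With $D=\operatorname{dist}(0,J_n)$ we obtain

$$
E(\zeta,J_n)\lesssim\tau_n\min\{1,\tau_n/D\}^{q-1}.
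$$

By (13) this is $O(\tau^\gamma)$ if $D\le\tau^\gamma$, and $O(\tau^qD^{1-q/\gamma})$ otherwise. So $[\zeta]\lesssim\tau^q$. The function $\zeta_-+\Lambda^{-1}g^-$ is treated in the same way at $t=T$. □

**Lemma 4.5.** *Let $G$ be a piece from Lemma 3.4 and let $\xi=\tau(\delta_\sigma+\rho)^\theta/\rho$. Then*

$$
[\Lambda^{-1}G^\pm]\lesssim\rho^\kappa\min\{1,\xi^q\},\qquad R(G)\lesssim\rho^\kappa\min\{\xi,\xi^q\}.
$$

*Proof.* By (13), every interval $J=I_n$ or $J=J_n$ within distance $2\rho$ of $\sigma$ has length $O(\xi\rho)$. For such an interval, (12) with $j=0$ and $j=s+1$ gives

$$
E(\pi_\mu G,J)\lesssim e_\mu:=\rho^{\kappa-1}\mu^{d/2}(1+\sqrt\rho\mu)^{-(3+d)/2}\min\{1,\ \xi(1+\sqrt\rho\mu)\}^{s+1}.
$$

We claim that

$$
\sum_{\sqrt\rho\mu\le1}\rho\,\mu^{-2}e_\mu+\sum_{\sqrt\rho\mu>1}\mu^{-4}e_\mu\lesssim\rho^\kappa\min\{1,\xi^q\}.\tag{16}
$$

For the first sum this follows from $\sum_\mu\mu^{d/2-2}<\infty$. With the dyadic variable $m=\sqrt\rho\mu$, the second sum is at most a multiple of

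$$
\rho^{\kappa+1-d/4}\sum_{m>1}m^{-11/2}\min\{1,\xi m\}^{s+1}.
$$

Since $s+1\ne11/2$, the sum over $m$ is $O(\min\{1,\xi^q\})$. This proves (16).

We have $\|\partial_t^j\pi_\mu G^\pm\|\le\min\{2\rho,\mu^{-2}\}\sup_t\|\partial_t^j\pi_\mu G\|$. Hence (16) bounds $E(\Lambda^{-1}G^\pm,J_n)$ for the intervals within distance $2\rho$ of $\sigma$. The same computation with $j=0$ gives $\sup_t\|\Lambda^{-1}G^\pm\|\lesssim\rho^\kappa$.

Now let $J_n$ have distance $D>2\rho$ from $\sigma$. On $J_n$ the function $\Lambda^{-1}G^\pm$ either vanishes or equals $e^{-(|t-\sigma|-\rho)\Lambda}\Lambda^{-1}G^\pm(\sigma\pm\rho)$. Its $j$-th derivative is therefore $O(\rho^\kappa D^{-j})$. Moreover $\tau_n/D\lesssim\tau(\delta_\sigma+D)^\theta/D\le\xi$. So $E(\Lambda^{-1}G^\pm,J_n)\lesssim\rho^\kappa\min\{1,\xi^q\}$ for all $n$, which proves the first assertion.

Only intervals that meet $[\sigma-\rho,\sigma+\rho]$ contribute to $R(G)$, and their total length is $O(\rho(1+\xi))$. We use the second estimate in (14) for $\sqrt\rho\mu\le1$ and the first one for $\sqrt\rho\mu>1$. This gives

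$$
R(G)\lesssim\rho(1+\xi)\sum_{\sqrt\rho\mu\le1}\mu^{-3}e_\mu+\sqrt{\rho(1+\xi)}\sum_{\sqrt\rho\mu>1}\mu^{-4}e_\mu\lesssim(1+\xi)\,\rho^\kappa\min\{1,\xi^q\},
$$

which is the second assertion. □

*Proof of Theorem 4.1.* By Lemmas 4.3 and 4.4 it remains to sum the bounds of Lemma 4.5 over the pieces. There are three groups.

*Pieces with $\rho\ge\delta_\sigma$.* Here $\xi\lesssim\tau\rho^{-1/\gamma}$. They contribute at most $C\tau^q\sum_\rho\rho^{\kappa-q/\gamma}\lesssim\tau^q$, because $\kappa\ge1>q/\gamma$.

*Pieces with $\sigma=0$ and $\rho<\tau^\gamma$.* They contribute at most $C\sum_\rho\rho\lesssim\tau^\gamma$ to $[\Lambda^{-1}g^\pm]$. Their sum is a bounded function that vanishes for $t>\tau^\gamma$. By (13) and the second estimate in (14), it contributes $O(\tau^\gamma)$ to $R(g)$.

*Pieces with $\sigma\in\Sigma$ and $\rho<\delta$.* Here $\xi\lesssim\tau_*/\rho$ and $\kappa=2+d/2$. Their series converges uniformly, and they contribute at most a multiple of

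$$
\sum_{\rho<\tau_*}\rho^{\kappa-1}\tau_*+\sum_{\tau_*\le\rho<\delta}\rho^{\kappa-q}\tau_*^q .
$$

The first sum is $O(\tau_*^\kappa)$. The second is $O(\tau_*^\kappa)$ if $q>\kappa$. If $q<\kappa$, it is bounded by $C\delta^{\kappa-q}\tau_*^q=C\tau^q\delta^{\kappa-q/\gamma}\le C\tau^q$. The case $q=\kappa$ occurs only for $s=d=2$ and gives $O(\tau_*^\kappa|\log\tau|)$. □

## 5 Variable time step size

### 5.1 Mesh generating functions

As in [1], we define the mesh by a generating function $k$, that is, $t_n=k(n/N)$. For a finite set $Z$ with $\{0,T\}\subset Z\subset[0,T]$ we choose

$$
k^{-1}(t)=\int_0^t\operatorname{dist}(t',Z)^{-\theta}\,dt'\ \Big/\int_0^T\operatorname{dist}(t',Z)^{-\theta}\,dt' .\tag{17}
$$

**Corollary 5.1.** *Let Assumption 3.1 hold, let $\tau=1/N$, and let $\delta\in[\tau^\gamma,1]$. Suppose that $\delta=1$ or that every critical time lies within distance $\delta$ of $Z$. Then Theorem 4.1 applies to the mesh (17), with $C_0$ depending only on $T$, $\gamma$ and the number of points in $Z$. In particular,*

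$$
\mathcal E\lesssim\ell\,N^{-\min\{s+1,\ 2+d/2\}}\qquad\text{for }Z=\{0,T\},
$$
$$
\mathcal E\lesssim N^{-\min\{s+1,\ 11/2\}}\qquad\text{for }Z=\{0,T\}\cup\Sigma .
$$

*Proof.* Let $D_n=\operatorname{dist}(I_n,Z)$. Then

$$
\tau\simeq\int_{I_n}\operatorname{dist}(t,Z)^{-\theta}dt\simeq\tau_n(\tau_n+D_n)^{-\theta}.
$$

If $D_n\le\tau_n$, this gives $\tau_n\simeq\tau^\gamma$. Otherwise it gives $\tau_n\simeq\tau D_n^\theta$ and $D_n\gtrsim\tau^\gamma$. In both cases $\tau_n\simeq\tau(\tau^\gamma+D_n)^\theta$, which implies (13). The step size ratios are bounded because $D_{n\pm1}\le D_n+\tau_n\lesssim D_n+\tau^\gamma$. □

### 5.2 Locating the critical times

If $q<2+d/2$, the choice $Z=\{0,T\}$ already gives the order $q$. Otherwise we use the following procedure, which requires no information about the solution. Let $\tau=1/N$ and $\varepsilon=\tau^{7/10}$. Fix a function $0\le m\in C_c^\infty(B_1\times(0,1))$ that is even in $x$ and has integral one.

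1. Solve (G) on the mesh (17) with $Z=\{0,T\}$. Extend $\hat p$ by zero and form the average
$$\tilde p(x,t)=\int m(x',t')\,\hat p(x+\varepsilon x',\,t+\varepsilon^2t')\,dx'\,dt'.$$
2. Let $Z_1$ be the set of $t\in[0,T]$ for which some $x\in\overline\Omega$ satisfies
$$\operatorname{dist}\big(\tilde p(x,t),\{\nu u_a,\nu u_b\}\big)+|\nabla\tilde p(x,t)|^2\le\tau^{11/8}.$$
Let $Z_2$ be a maximal subset of $Z_1$ whose points are at least $\tau^{4/3}$ apart.
3. Solve (G) on the mesh (17) with $Z=\{0,T\}\cup Z_2$.

**Theorem 5.2.** *Let Assumption 3.1 hold, $q\ge2+d/2$ and $\gamma\ge10$. For all sufficiently large $N$, the second solution satisfies $\mathcal E\lesssim N^{-\min\{s+1,\,11/2\}}$.*

*Proof.* By Corollary 5.1, the average of $\hat p-p$ is bounded by

$$
C\varepsilon^{-(d+2)/2}\|\hat p-p\|_Q\lesssim\ell\,\tau^{13/10+3d/20}\lesssim\varepsilon^2,
$$

and its gradient is $O(\varepsilon)$. Hence $\tilde p\to p$ uniformly on $\overline Q$. For small $\tau$, the inequality in step 2 can therefore hold only in a fixed compact subset of $\Omega\times[0,T)$. On that set (5) gives

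$$
|\tilde p-p|+|\nabla(\tilde p-p)|^2\lesssim\varepsilon^2=\tau^{7/5}.
$$

Since $7/5>11/8$, we have $\Sigma\subset Z_1$ for small $\tau$. So every critical time lies within $\tau^{4/3}$ of $Z_2$.

If $\Sigma=\emptyset$, then $\Gamma=\emptyset$ and $Z_1=\emptyset$ for small $\tau$. Otherwise (6), Young's inequality and compactness give

$$
\operatorname{dist}(p,\{\nu u_a,\nu u_b\})+|\nabla p|^2\gtrsim\operatorname{dist}(t,\Sigma)
$$

on the compact set. Thus $Z_1$ lies within $O(\tau^{11/8})=o(\tau^{4/3})$ of $\Sigma$, and $Z_2$ has at most as many points as $\Sigma$.

Corollary 5.1 now applies with $\delta=\tau^{4/3}$. As $\theta\ge9/10$, we have $\tau_*\le\tau^{11/5}$, and therefore $\ell\tau_*^{2+d/2}\lesssim\tau^{11/2}$. □

### 5.3 Discretization in space

Let $V_h\subset H_0^1(\Omega)$ be a finite element space, with $L^2$ projection $P_h$ and discrete Laplacian $A_h$. We replace the state equation in (G) by its Galerkin approximation in $V_h$. As in [10], the control is not discretized in space, so its stage values are pointwise projections of finite element functions.

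**Corollary 5.3.** *Under the assumptions of Theorem 4.1, the fully discrete scheme satisfies*

$$
\mathcal E\lesssim\varepsilon_h+\tau^q+\ell\,\tau_*^{2+d/2},\qquad\varepsilon_h=\|A^{-1}-A_h^{-1}P_h\|_{H\to H}.
$$

*Proof.* Let $S_{\tau h}$ be the fully discrete solution operator. Lemma 2.1 holds for it with $A_h$ in place of $A$. Put $Y=S_\tau f$ and $Y_h=A_h^{-1}P_hAY$, so that $\|Y-Y_h\|_Q\le\varepsilon_h\|f\|_Q$. Applying $P_h$ to the equation that defines $Y$ gives

$$
Y-S_{\tau h}f=(Y-P_hY)+A_hS_{\tau h}(Y-Y_h).
$$

Hence $\|S_\tau-S_{\tau h}\|\le2\varepsilon_h$. Replacing $S_\tau$ by $S_{\tau h}$ in the proof of Lemma 4.3 therefore changes $p^0$ by $O(\varepsilon_h)$, and the rest of that proof is unchanged. □

For linear elements on a convex polyhedral domain, $\varepsilon_h\lesssim h^2$. With $s=5$ and $Z=\{0,T\}\cup\Sigma$, the total error $O(h^2)$ is then reached with $O(h^{-4/11})$ time steps. A second order estimate calls for $O(h^{-1})$ steps.

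## 6 Lower bounds

In this section Assumption 3.1 holds and $\Gamma\ne\emptyset$. Let $z_c=(x_c,t_c)$ be a point of $\Gamma$ with the largest time coordinate. By symmetry we may assume $p(z_c)=\nu u_b$. The point $z_c$ is critical, $p_t(z_c)<0$, and $g=0$ for $t\ge t_c$.

### 6.1 Arbitrary meshes

**Theorem 6.1.** *Let Assumption 3.1 hold and $\Gamma\ne\emptyset$. For every $k\ge1$ there is $c>0$ such that*

$$
\|p-p_N\|_Q\ge c\,N^{-11/2}
$$

*for every time mesh with $N$ steps and every $H$-valued piecewise polynomial $p_N$ of degree $k$ on it.*

*Proof.* Near $z_c$ the set $\Gamma$ is a hypersurface, and critical points are isolated. So there is $z_1\in\Gamma$ near $z_c$ with $\nabla p(z_1)\ne0$ and $p_t(z_1)\ne0$.

Let $L(x,t)=\nabla p(z_1)\cdot x+p_t(z_1)t$. The distribution $\partial_t^{k+1}\min\{L,0\}$ does not vanish on the Euclidean unit ball of $\mathbb R^{d+1}$. Hence there is a test function $\zeta$ on this ball such that $\varphi=\partial_t^{k+1}\zeta$ satisfies $\int\min\{L,0\}\,\varphi=1$. Put $\varphi_{z,\varepsilon}=\varphi((\cdot-z)/\varepsilon)$.

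Near $z_1$, the system (2) gives

$$
(\Delta^2-\partial_t^2)p=\partial_ty_d-\Delta y_d-u_b-\nu^{-1}\min\{p-\nu u_b,0\}.
$$

The function $\varphi$ is orthogonal to affine functions, and $p$ is continuously differentiable. For $z\in\Gamma$ close to $z_1$ and small $\varepsilon$ we therefore have

$$
\big|\big(p,(\Delta^2-\partial_t^2)\varphi_{z,\varepsilon}\big)_Q\big|\ge\frac{\varepsilon^{d+2}}{2\nu},\qquad\|(\Delta^2-\partial_t^2)\varphi_{z,\varepsilon}\|_Q\lesssim\varepsilon^{(d+1)/2-4}.
$$

If the ball $B_\varepsilon(z)$ lies within one time step, then $(\Delta^2-\partial_t^2)\varphi_{z,\varepsilon}$ is orthogonal to $p_N$. In that case

$$
\|p-p_N\|^2_{L^2(B_\varepsilon(z))}\gtrsim\varepsilon^{d+11}.
$$

Fix a short time interval $J$ around the time coordinate of $z_1$. The mesh divides $J$ into at most $N$ intervals, of lengths $h_n$. At the midpoint of each of them, the time slice of $\Gamma$ is a hypersurface of $\Omega$ near $z_1$ (a point if $d=1$). It contains the centres of at least $c\,h_n^{1-d}$ disjoint balls of radius $h_n/2$. Summation and Hölder's inequality give

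$$
\|p-p_N\|_Q^2\gtrsim\sum_nh_n^{12}\ge|J|^{12}N^{-11}.\qquad\square
$$

### 6.2 Meshes that are not graded at the critical times

**Theorem 6.2.** *Let Assumption 3.1 hold, $\Gamma\ne\emptyset$ and $s\ge4$. There are $c,C_0>0$ such that, for every sufficiently small $\tau=1/N$, some mesh satisfying the conditions of Theorem 4.1 with $\delta=1$ has*

$$
\mathcal E\ge c\,\tau^{2+d/2}.
$$

*Proof.* Let $0\le\Phi\in C_c^\infty(Q)$ be supported in $\{p>0\}$ and equal to one near $z_c$. Put $f(t)=-(g(t),\Phi(t))$. Then $f\ge0$, and $f=0$ for $t\ge t_c$. For $t$ slightly below $t_c$ we have $p-\nu u_b\ge c(t_c-t)$ on the set $|x-x_c|^2\le c(t_c-t)$. Hence

$$
f(t)\gtrsim(t_c-t)^{1+d/2}.\tag{18}
$$

We first show that $\mathcal E$ controls the quadrature error of $f$. Let $\Phi_1=-\Phi_t-\Delta\Phi$ and $\Phi_2=\partial_t\Phi_1-\Delta\Phi_1$. From (2),

$$
(u,\Phi)_Q=(y_d,\Phi_1)_Q-(p,\Phi_2)_Q.
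$$

By (15), $S_\tau^*\mathcal I\Phi_1=\mathcal I\Phi+O(\tau^s)$ and $S_\tau\mathcal I\Phi_2=\mathcal I\Phi_1+O(\tau^s)$ in $L^2(Q)$. With (OC G) this gives

$$
(u_\tau,\mathcal I\Phi)_Q=(\mathcal Iy_d,\mathcal I\Phi_1)_Q-(p_\tau,\mathcal I\Phi_2)_Q+O(\tau^s).
$$

For every smooth $\Psi$ we have $(p_\tau,\mathcal I\Psi)_Q=(\hat p,\mathcal I\Psi)_Q=(p,\Psi)_Q+O(\mathcal E+\tau^s)$. Therefore $(\mathcal Iv,\mathcal I\Phi)_Q-(v,\Phi)_Q=O(\mathcal E+\tau^s)$ for $v=u$ and for $v=p$, and hence for $v=g$. By (3) this means

$$
\Big|\sum_{n,i}\tau_nb_if(t_{ni})-\int_0^Tf\,dt\Big|\lesssim\mathcal E+\tau^s.\tag{19}
$$

We now compare two meshes. For the first, take (17) with $Z=\{0,T\}$, remove the mesh points within distance $\tau$ of the interval $[t_c-c_1\tau,\ t_c+(1-c_1)\tau]$, and insert this interval as one step. Its first Gauss node is $t_c$, so it contributes zero to the sum in (19).

For the second mesh, divide this interval into $\lceil2/c_1\rceil$ equal steps. By (18), the first of them contributes at least $c\tau^{2+d/2}$, and the others contribute nonnegative amounts.

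The two meshes coincide elsewhere. Both satisfy the conditions of Theorem 4.1 with $\delta=1$ and a constant $C_0$ independent of $\tau$. For one of them the left hand side of (19) is at least $c\tau^{2+d/2}/2$. Since $s>2+d/2$, the assertion follows. □

## 7 Conclusion

For problem (1) with a generic smooth desired state, pointwise control constraints do not restrict a commuting time stepping scheme to order two or three. The moving kink of the control permits the order $11/2$. Apart from the two ends of the time interval, only finitely many critical times need a graded mesh. Without grading at these times, the order that can be guaranteed is $2+d/2$.

Theorem 6.1 is a barrier for the adjoint state in $L^2(Q)$. It does not exclude a higher order for the control alone or at selected times. We have used that the active set stays away from $\partial\Omega$, which follows from the Dirichlet condition and $u_a<0<u_b$. Neumann conditions, boundary control and semilinear equations such as those in [16] are not covered. The constants depend on $\nu$ and on the nondegeneracy of the critical points, and we have not examined their size numerically.

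## References

[1] T. Apel and T. G. Flaig. Crank-Nicolson schemes for optimal control problems with evolution equations. Preprint SPP1253-113, 2010; *SIAM J. Numer. Anal.*, 50:1484–1512, 2012.

[2] A. K. Aziz and P. Monk. Continuous finite elements in space and time for the heat equation. *Math. Comp.*, 52:255–274, 1989.

[3] J. F. Bonnans and J. Laurent-Varin. Computation of order conditions for symplectic partitioned Runge-Kutta schemes with application to optimal control. *Numer. Math.*, 103:1–10, 2006.

[4] N. von Daniels, M. Hinze, and M. Vierling. Crank-Nicolson time stepping and variational discretization of control-constrained parabolic optimal control problems. *SIAM J. Control Optim.*, 53:1182–1198, 2015.

[5] A. L. Dontchev, W. W. Hager, and V. M. Veliov. Second-order Runge-Kutta approximations in control constrained optimal control. *SIAM J. Numer. Anal.*, 38:202–226, 2000.

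[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[7] T. G. Flaig. Implicit Runge-Kutta schemes for optimal control problems with evolution equations. arXiv:1311.0640, 2013.

[8] A. Griewank, F. Y. Kuo, H. Leövey, and I. H. Sloan. High dimensional integration of kinks and jumps: smoothing by preintegration. *J. Comput. Appl. Math.*, 344:259–274, 2018.

[9] W. W. Hager. Runge-Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.*, 87:247–282, 2000.

[10] M. Hinze. A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, 30:45–61, 2005.

[11] D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)*, 4:373–391, 1977.

[12] G. M. Lieberman. *Second Order Parabolic Differential Equations*. World Scientific, 1996.

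[13] D. Meidner and B. Vexler. A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part II: Problems with control constraints. *SIAM J. Control Optim.*, 47:1301–1329, 2008.

[14] D. Meidner and B. Vexler. A priori error analysis of the Petrov-Galerkin Crank-Nicolson scheme for parabolic optimal control problems. *SIAM J. Control Optim.*, 49:2183–2211, 2011.

[15] C. Meyer and A. Rösch. Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, 43:970–985, 2004.

[16] I. Neitzel and B. Vexler. A priori error estimates for space-time finite element discretization of semilinear parabolic optimal control problems. *Numer. Math.*, 120:345–386, 2012.

[17] A. Rösch. Error estimates for parabolic optimal control problems with control constraints. *Z. Anal. Anwend.*, 23:353–376, 2004.

[18] A. Springer and B. Vexler. Third order convergent time discretization for parabolic optimal control problems with control constraints. *Comput. Optim. Appl.*, 57:205–240, 2014.
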